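\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\calclayout

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title[Random and Cyclic Projection Algorithms]{Projection Algorithms for Constrained Optimization: Random Order Can Diverge Where Cyclic Order Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
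We study algorithms that minimize a finite sum of convex functions over an intersection of convex sets by alternating subgradient steps with projections onto the individual sets. Xu and Roshchina asked whether bounded iterates converge when the stepsizes are square summable but not summable. We show that for semialgebraic data the answer depends on the order of the projections. With nonincreasing stepsizes, the sequential, cyclic and parallel algorithms always converge, and no constraint qualification is needed. In contrast, for stepsizes $k^{-a}$ with any $a<1$ there are three semialgebraic sets in $\RR^4$ on which the randomized algorithm diverges almost surely: it follows a deterministic periodic function of $\log k$. For sets that are H\"older regular with exponent $\gamma$, the threshold for convergence of the randomized algorithm is $a=1-\gamma/2$. We also show that for general convex sets the original question has a negative answer, whatever the stepsizes.
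\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{x\in C:=\bigcap_{i=1}^M C_i} f(x):=\sum_{j=1}^N f_j(x),
\end{equation}
where $C_1,\dots,C_M$ are closed convex subsets of a Euclidean space $\HH$ and each $f_j:\HH\to\RR$ is convex and $L_j$-Lipschitz. We write $L:=\sum_jL_j$, denote the optimal value by $f^*$, and assume that the solution set $S^*$ is nonempty.

When the individual sets are easy to project onto and their intersection is not, a natural method is
\begin{equation}\tag{PA}\label{eq:PA}
\begin{cases}
x_{k,0}=x_k,\\
x_{k,j}=x_{k,j-1}-\lambda_kv_{k,j},\quad v_{k,j}\in\partial f_j(x_{k,j-1}),\quad j=1,\dots,N,\\
x_{k+1}=V_kx_{k,N}.
\end{cases}
\end{equation}
We consider four choices of the operator $V_k$:
$$
V_k:=\begin{cases}
P_{C_M}\cdots P_{C_1} & \text{(sequential projections)},\\
P_{C_{(k\bmod M)+1}} & \text{(cyclic projections)},\\
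\sum_{i=1}^M\beta_iP_{C_i} & \text{(parallel projections)},\\
P_{C_{i_k}} & \text{(random projections)}.
\end{cases}
$$
The weights $\beta_i>0$ are fixed and add up to one. The index $i_k$ is uniformly distributed on $\{1,\dots,M\}$ and independent of everything computed before it is drawn.

The sequential algorithm is due to De Pierro and Helou Neto \cite{DN2009}. Xu and Roshchina \cite{XR2019} proved that, for all three deterministic algorithms, the cluster points of a bounded sequence are optimal. They asked whether the sequence itself converges, at least when $S^*$ is bounded and
\begin{equation}\label{eq:RM}
\lambda_k>0,\qquad \sum_k\lambda_k=\infty,\qquad \sum_k\lambda_k^2<\infty.
\end{equation}
The difficulty is that an infeasible iterate may have $f(x_k)<f^*$. As they observed, the usual estimate is then compatible with the squared distance to a solution behaving like $|\sin\log k|$. They also asked what can be proved for a randomized version of the method.

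The known convergence results rest on error bounds. Let $r(x):=\max_id_{C_i}(x)$, where $d_A$ is the distance to a set $A$. We call the sets \emph{$\gamma$-regular}, $0<\gamma\le1$, if every bounded set has a constant $K$ such that on this set
\begin{equation}\label{eq:holder}
d_C(x)\le K\,r(x)^\gamma .
\end{equation}
Under linear regularity ($\gamma=1$) and \eqref{eq:RM}, random projection methods converge almost surely. This was shown by Nedi\'c \cite{Nedic2011} and by Wang and Bertsekas \cite{WB2016}; see \cite{CN2026} for a recent development. Semialgebraic sets need not be linearly regular, but they are always $\gamma$-regular for some $\gamma>0$ (cf.\ \cite{BLY2014}). In hierarchical minimization, convergence of the iterates is usually obtained from a summability condition that couples the stepsizes to the geometry \cite{Cabot2005,AC2010,BCCH2025}. For $\gamma$-regular sets that condition becomes
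\begin{equation}\label{eq:AC}
\sum_k\lambda_k^{2/(2-\gamma)}<\infty,
\end{equation}
which is more restrictive than \eqref{eq:RM} when $\gamma<1$.

We show that for semialgebraic problems \eqref{eq:AC} is superfluous for the deterministic algorithms, while its exponent cannot be improved for the randomized one. Our main result concerns the standard stepsizes
\begin{equation}\label{eq:power}
\lambda_k=\lambda_0(k+1)^{-a},\qquad \lambda_0>0,\quad 0<a\le1 .
\end{equation}

\begin{theorem}\label{th:random}
Let $0<\gamma<1$, and let $\{x_k\}$ be generated by the random projection algorithm with stepsizes \eqref{eq:power}.
\begin{enumerate}
\item[(i)] If $a>1-\gamma/2$ and the sets are $\gamma$-regular, then almost surely on the event that it is bounded, $\{x_k\}$ converges to a point of $S^*$.
\item[(ii)] If $a<1-\gamma/2$, then there exist three $\gamma$-regular closed convex semialgebraic sets in $\RR^4$, a linear function $f$ with $S^*=C=[-1,1]\times\{0\}^3$, and a nonconstant continuous periodic function $\Theta:\RR\to\RR$ such that, for every starting point,
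$$
x_k=(\Theta(\log k),0,0,0)+o(1)\quad\text{almost surely}.
$$
\end{enumerate}
\end{theorem}

Part (i) is a short adaptation of the arguments cited above, and the substance is in part (ii). It shows that oscillation in $\log k$, which in \cite{XR2019} was a limitation of an estimate, is the actual behaviour of the randomized algorithm. The sets are explicit. For $a=3/5$, for instance, one can minimize $-z$ over the intersection of the following sets of points $(y,z,u,w)$:
\begin{gather*}
\Big\{|y|\le1,\ w=0,\ u\ge z^4+\frac{|z|^7}{4(2-y)^3}\Big\},\qquad \{w=\sqrt3\,u\},\\
\Big\{|y|\le1,\ w=0,\ u\ge \frac{|z|^5}{2+y}\Big\}.
\end{gather*}

The divergence is caused by the random order, as our second result shows. Here \emph{definable} means definable in a fixed o-minimal expansion of the real field \cite{vdD1998}. This covers semialgebraic data and also, for example, exponential cone constraints.

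\begin{theorem}\label{th:periodic}
Suppose that the sets $C_i$ and the functions $f_j$ are definable, and that $\{\lambda_k\}$ is nonincreasing and satisfies \eqref{eq:RM}. Then every bounded sequence generated by the sequential, cyclic or parallel projection algorithm converges to a point of $S^*$.
\end{theorem}

\begin{corollary}\label{cor:separation}
Consider the class of semialgebraic problems \eqref{eq:problem} with compact feasible set, and stepsizes \eqref{eq:power} with $\frac12<a\le1$. The three deterministic algorithms converge on every problem of this class. The random projection algorithm converges almost surely on every problem of this class if and only if $a=1$.
\end{corollary}

For arbitrary convex sets the answer to the question of Xu and Roshchina is negative, and no choice of stepsizes repairs this.

\begin{theorem}\label{th:general}
Let $0<\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. There exist two compact convex sets in $\RR^3$ and a linear function $f$ such that $S^*$ is a nondegenerate segment and, for each of the three deterministic algorithms and every starting point, the set of cluster points of $\{x_k\}$ is the whole of $S^*$.
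\end{theorem}

Theorem~\ref{th:general} is in the spirit of the counterexample of Cominetti, Roshchina and Williamson \cite{CRW2018} to De Pierro's conjecture, in which infinitely many oscillations are built into a convex set. Semialgebraic sets leave no room for such a construction. The closest semialgebraic example we know of is Kong's \cite{Kong2026}, for mini-batch subgradient descent. There the stepsizes are not square summable and the iterates are moved by sampling noise. In Theorem~\ref{th:random}(ii) the noise averages out, and it is the mean motion that oscillates. A run of $j$ alternations between two of the sets has probability $4^{-j}$ and shrinks one coordinate by the factor $4^{-j}$. As in the St.\ Petersburg game \cite{ML1985}, this produces expectations that are periodic in the logarithm of the scale, and the decreasing stepsizes carry the algorithm through all small scales.

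Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:feas} contains an almost sure feasibility rate and the proof of Theorem~\ref{th:random}(i). Theorem~\ref{th:random}(ii) is proved in Section~\ref{sec:osc} and Theorem~\ref{th:periodic} in Section~\ref{sec:periodic}. In Section~\ref{sec:limits} we prove Theorem~\ref{th:general} and comment on what remains open.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\hat x_k:=x_{k,N}$ and $t^+:=\max\{t,0\}$. The letters $c$ and $K$ denote positive constants that may change from line to line. For the random algorithm, $\FF_k$ is the $\sigma$-field of the history up to and including $\hat x_k$.

The global Lipschitz assumption is harmless for bounded sequences. Indeed, a real-valued convex function agrees on any given ball with its infimal convolution with a large multiple of the norm, and this operation preserves definability.

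For every $p\in\HH$ the subgradient cycle satisfies \cite[Lemma~2.1]{NB2001}
\begin{equation}\label{eq:NB}
\begin{gathered}
\|\hat x_k-x_k\|\le L\lambda_k,\\
\|\hat x_k-p\|^2\le\|x_k-p\|^2-2\lambda_k[f(x_k)-f(p)]+L^2\lambda_k^2 .
\end{gathered}
\end{equation}
Projections are nonexpansive, and
\begin{equation}\label{eq:proj}
\|P_{C_i}x-p\|^2\le\|x-p\|^2-d_{C_i}^2(x),\qquad p\in C_i .
\end{equation}

\begin{proposition}\label{prop:reg}
The following statements hold.
\begin{enumerate}
\item[(i)] If $T=P_{C_M}\cdots P_{C_1}$ or $T=\sum_i\beta_iP_{C_i}$, then $d_C^2(Tx)\le d_C^2(x)-c\,r^2(x)$ for all $x$.
\item[(ii)] If $C$ is compact, then $r(x)\ge c\,d_C(x)$ whenever $d_C(x)\ge1$.
\item[(iii)] If the sets are semialgebraic, then they are $\gamma$-regular for some $\gamma\in(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Use \eqref{eq:proj} with $p=P_Cx$. For the average, use also the convexity of $\|\cdot\|^2$. For the product, note that $r(x)$ is at most the total length of the $M$ projection steps.

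(ii) The convex function $r$ vanishes at $P_Cx$ and has a positive minimum on the compact set $\{d_C=1\}$, which meets the segment $[P_Cx,x]$.

(iii) We may assume $C\ne\HH$. For large $t$ the function $t\mapsto\min\{r(x):\|x\|\le t,\ d_C(x)\ge1/t\}$ is positive and semialgebraic, so it is bounded below by $t^{-m}$ for some $m>1$. On a bounded set, the choice $t=1/d_C(x)$ gives $r(x)\ge d_C(x)^m$ when $d_C(x)$ is small. The remaining points are handled by compactness.
\end{proof}

We need two facts on o-minimal structures \cite[Chapters 3 and 6]{vdD1998}. A definable family of nonempty sets has a definable selection, and a definable real function of one variable is piecewise monotone with finitely many pieces. By the second fact, if $p:(0,t_0]\to\HH$ is bounded and definable, and $\{t_s\}$ is nonincreasing with limit zero, then
\begin{equation}\label{eq:length}
\sum_s\|p(t_{s+1})-p(t_s)\|<\infty .
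\end{equation}

We also use two classical lemmas. The Robbins--Siegmund lemma \cite{RS1971} concerns nonnegative adapted sequences with $\EE[A_{k+1}\mid\FF_k]\le A_k-B_k+\delta_k$. It states that, almost surely on $\{\sum_k\delta_k<\infty\}$, the sequence $\{A_k\}$ converges and $\sum_kB_k<\infty$. Chung's lemma \cite{Chung1954} states that if $0\le A_{k+1}\le(1-ck^{-s})A_k+Kk^{-t}$ for large $k$, with $0<s<1$ and $t>s$, then $A_k=O(k^{s-t})$.

The last result is needed only in Section~\ref{sec:limits}.

\begin{theorem}[{\cite[Theorem~1.1]{XR2019}}]\label{th:XR}
Let $0<\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. If a sequence generated by one of the three deterministic algorithms is bounded, then all its cluster points belong to $S^*$.
\end{theorem}

\section{Asymptotic Feasibility and Convergence of Random Projections}\label{sec:feas}

The next lemma gives an almost sure rate of asymptotic feasibility on both sides of the threshold. Proposition~\ref{prop:profile} will show that its exponent is optimal.

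\begin{lemma}\label{le:rate}
Suppose that $C$ is compact and that the sets are $(1/m)$-regular with $m>1$. Let $\{x_k\}$ be generated by the random projection algorithm with stepsizes \eqref{eq:power}. Then almost surely $d_C(x_k)=O(k^{-b})$ for every $b<a/(2m-1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:holder} and Proposition~\ref{prop:reg}(ii),
$$
r(x)\ge c\,d_C(x)\min\{d_C(x),1\}^{m-1},\qquad x\in\HH .
$$
Fix $0<b<a/(2m-1)$, and let $\delta_k:=(k+1)^{-b}$ and $W_k:=(d_C(x_k)-\delta_k)^+$. Whichever index is drawn, $d_C(x_{k+1})\le d_C(\hat x_k)$, and therefore
$$
W_{k+1}\le(d_C(\hat x_k)-\delta_{k+1})^+\le W_k+K(k+1)^{-a}.
$$
With conditional probability at least $1/M$, the set $C_{i_k}$ is a farthest one from $\hat x_k$. If this happens and $d_C(\hat x_k)>\delta_{k+1}$, then \eqref{eq:proj} gives $d_C(x_{k+1})\le(1-c\delta_{k+1}^{2m-2})d_C(\hat x_k)$, so the bound on $W_{k+1}$ improves by the same factor. Hence, for every $q\ge1$ and with $c$ depending on $q$,
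$$
\|W_{k+1}\|_{L^q}\le\big(1-c\delta_{k+1}^{2m-2}\big)\big(\|W_k\|_{L^q}+K(k+1)^{-a}\big).
$$
Chung's lemma yields $\|W_k\|_{L^q}=O(k^{b(2m-2)-a})$. Thus $\PP(W_k>\delta_k)=O(k^{-q(a-b(2m-1))})$, which is summable for large $q$. By the Borel--Cantelli lemma, $d_C(x_k)\le2\delta_k$ for all large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}(i)]
Let $p\in S^*$. We have $f^*-f(x_k)\le Ld_C(x_k)\le Ld_C(\hat x_k)+L^2\lambda_k$. Together with \eqref{eq:NB} and \eqref{eq:proj}, this gives
$$
\EE\big[\|x_{k+1}-p\|^2\mid\FF_k\big]\le\|x_k-p\|^2-2\lambda_k|f(x_k)-f^*|-\frac{r^2(\hat x_k)}{2M}+\delta_k,
$$
where
$$
\delta_k:=5L^2\lambda_k^2+\Big(4L\lambda_kd_C(\hat x_k)-\frac{r^2(\hat x_k)}{2M}\Big)^+.
$$
If $\{x_k\}$ is bounded, then \eqref{eq:holder} and Young's inequality give $\delta_k=O(\lambda_k^{2/(2-\gamma)})$, which is summable.

We apply the Robbins--Siegmund lemma for all $p$ in a countable dense subset of $S^*$. Almost surely on the event of boundedness, $\|x_k-p\|$ converges for every $p\in S^*$, $r(\hat x_k)\to0$, and $\liminf_k|f(x_k)-f^*|=0$. The last two properties provide a cluster point in $S^*$, and by the first one it is the limit.
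\end{proof}

\section{From Asymptotic Feasibility to Oscillation}\label{sec:osc}

This section is devoted to Theorem~\ref{th:random}(ii). We describe the example and its limit profile, compute the motion between two successive projections onto $C_1$, and then average.

\subsection{The Example}

Let $a<1-\gamma/2$. Regularity with a larger exponent implies regularity with a smaller one, so we may increase $\gamma$ slightly and assume that $m:=1/\gamma>1$ is rational. Since $2ma<2m-1$, there is a rational $\eps>0$ such that
\begin{equation}\label{eq:eps}
3\eps<2m-2,\qquad a(2m+3\eps)<2m-1 .
\end{equation}
For $|y|<2$ and $z\in\RR$ let
$$
g(y,z):=|z|^m+\frac{|z|^{m+3\eps}}{4(2-y)^{3\eps}},\qquad h(y,z):=\frac{|z|^{m+\eps}}{(2+y)^{\eps}} .
$$
These functions are semialgebraic and continuously differentiable. They are also convex. Indeed, for $q>0$ the function $(s,t)\mapsto s^{1+q}/t^q$ is convex and nondecreasing in $s$ on $s\ge0$, $t>0$, and we substitute the convex function $s=|z|^{(m+q)/(1+q)}$.

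We write $x=(y,z,u,w)\in\RR^4$, take $N=1$ and $f(x)=-z$, and define
\begin{align*}
C_1&:=\{|y|\le1,\ w=0,\ u\ge g(y,z)\},\\
C_2&:=\{w=\sqrt3\,u\},\\
C_3&:=\{|y|\le1,\ w=0,\ u\ge h(y,z)\}.
\end{align*}
Then $C=S^*=[-1,1]\times\{0\}^3$. The point $x'=P_{C_1}x$ satisfies $\frac{\sqrt3}2u'=d_{C_2}(x')\le2r(x)$ and $|z'|^m\le u'$. Since $d_C(x)\le r(x)+u'+|z'|$, the sets are $\gamma$-regular.

Let $H:(0,\infty)\to\RR$ be the increasing function that equals $\eta^2/4$ at the integer powers of $4$ and is affine between consecutive powers:
\begin{equation}\label{eq:H}
H(s4^{-J})=4^{-2J}\,\frac{5s-4}{4},\qquad 1\le s\le4,\quad J\in\mathbb Z.
\end{equation}
The function $\Pi(\eta):=H(\eta)/\eta^2$ satisfies $\Pi(4\eta)=\Pi(\eta)$, is Lipschitz in $\log\eta$, and has range $[\frac14,\frac{25}{64}]$. Up to a positive factor, the mean motion of the coordinate $y$ will turn out to be
$$
D(y,z):=\frac{\Pi\big((z/(2+y))^\eps\big)}{(2+y)^{1+3\eps}}-\frac{3}{10\,(2-y)^{1+3\eps}},\qquad |y|\le1,\quad z>0 .
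$$

\begin{lemma}\label{le:profile}
For each $z>0$ the function $D(\cdot,z)$ has a unique zero $\bar y(z)$. It satisfies $|\bar y(z)|<\frac12$ and
\begin{equation}\label{eq:restoring}
D(y,z)\,\sign(y-\bar y(z))\le-c\,|y-\bar y(z)|,\qquad |y|\le1,
\end{equation}
with $c$ independent of $z$. As a function of $\log z$, $\bar y$ is Lipschitz, periodic and nonconstant.
\end{lemma}

\begin{proof}
The first term of $D$ equals $z^{-2\eps}(2+y)^{-1-\eps}H((z/(2+y))^\eps)$, which decreases in $y$. The second term, taken with its minus sign, has derivative at most $-c$ on $[-1,1]$. Moreover, $D(\frac12,z)<0$ because $\frac{25}{64}<\frac3{10}\cdot\frac53$, and $D(-\frac12,z)>0$ because $\frac14>\frac3{10}\cdot\frac35$. This proves the claims up to \eqref{eq:restoring}.

The function $D$ is Lipschitz in $\log z$, uniformly in $y$, and $D(y,4^{1/\eps}z)=D(y,z)$. By \eqref{eq:restoring}, $\bar y$ inherits both properties. Finally, $\frac14<\frac3{10}<\frac{25}{64}$, so $D(0,z)$ takes both signs, and so does $\bar y(z)$.
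\end{proof}

The following description of the iterates $x_k=(y_k,z_k,u_k,w_k)$ is proved at the end of the section.

\begin{proposition}\label{prop:profile}
Let $\bar z_k:=\big(15\lambda_k/(2m)\big)^{1/(2m-1)}$. For every starting point, almost surely,
$$
z_k/\bar z_k\to1\qquad\text{and}\qquad y_k-\bar y(\bar z_k)\to0 .
$$
\end{proposition}

\subsection{The Motion Between Two Projections onto $C_1$}

Iteration $k$ adds $\lambda_k$ to $z_k$ and then projects. If $i_k=2$ and $k\ge1$, then $y_{k+1}=y_k$, $z_{k+1}=z_k+\lambda_k$, and
\begin{equation}\label{eq:step2}
u_{k+1}=\begin{cases}u_k/4&\text{if } i_{k-1}\ne2,\\ u_k&\text{if } i_{k-1}=2,\end{cases}
\end{equation}
because $w_k=0$ in the first case and $x_k\in C_2$ in the second.

If $i_k=1$ or $i_k=3$, let $\phi=g$ or $\phi=h$, respectively. The optimality conditions for the projection provide a multiplier $\mu_k\ge0$ such that
\begin{equation}\label{eq:step13}
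\begin{aligned}
u_{k+1}&=u_k+\mu_k=\max\{u_k,\phi(y_{k+1},z_{k+1})\},\\
z_{k+1}&=z_k+\lambda_k-\mu_k\,\partial_z\phi(y_{k+1},z_{k+1}),\\
y_{k+1}&=P_{[-1,1]}\big(y_k-\mu_k\,\partial_y\phi(y_{k+1},z_{k+1})\big).
\end{aligned}
\end{equation}
We set $\mu_k=0$ when $i_k=2$.

\begin{lemma}\label{le:apriori}
Almost surely, the following statements hold for all large $k$.
\begin{enumerate}
\item[(i)] We have $|y_k|\le1$, $z_k>0$ and $0\le u_k\le g(y_k,z_k)$. If $i_{k-1}=1$, then $u_k=g(y_k,z_k)$.
\item[(ii)] We have $|z_{k+1}-z_k|+|y_{k+1}-y_k|\le Kz_k^{2m-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:rate} we may assume that $z_k\to0$.

(i) Since $\partial_z\phi(y,z)$ has the sign of $z$, a projection preserves the sign of the coordinate $z$ and does not increase its absolute value. As $\sum_k\lambda_k=\infty$, it follows that $z_k>0$ for large $k$. Also, $\mu_k>0$ infinitely often, since otherwise $z_k\to\infty$.

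For $|y|\le1$ and $0<z\le1$ we have $0\le h\le g$. Hence the three inequalities in (i) hold after every sufficiently late step with $\mu_k>0$. They are preserved by a step with $\mu_k=0$, which leaves $y$ unchanged, increases $z$, and multiplies $u$ by $1$ or $\frac14$. If $i_{k-1}=1$, then $x_k\in C_1$, which gives the equality.

(ii) By (i) and \eqref{eq:step13}, $\mu_k\le Kz_{k+1}^m$. Thus there is a constant $K_0$ such that, for large $k$,
\begin{equation}\label{eq:crude}
0\le z_k+\lambda_k-z_{k+1}\le K_0z_{k+1}^{2m-1},\qquad |y_{k+1}-y_k|\le K_0z_{k+1}^{2m-1}.
\end{equation}
Let $\theta_k:=(\lambda_k/(2K_0))^{1/(2m-1)}$. If $z_{k+1}<\theta_k$, then $z_{k+1}\ge z_k+\lambda_k/2$. This cannot happen for all large $k$, and it cannot happen when $z_k\ge\theta_k$. Since $\{\theta_k\}$ decreases, it follows that $z_k\ge\theta_k$ for all large $k$. Hence $\lambda_k\le2K_0z_k^{2m-1}$ and $z_{k+1}\le2z_k$ for large $k$, and \eqref{eq:crude} gives (ii).
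\end{proof}

Let $\tau_0:=0$ and $\tau_{n+1}:=1+\min\{k\ge\tau_n:i_k=1\}$. The words $(i_{\tau_n},\dots,i_{\tau_{n+1}-1})$, which we call \emph{excursions}, are independent and identically distributed. Each consists of symbols $2$ and $3$ followed by a final $1$. Let $\GG_n$ be generated by excursions $0,\dots,n-1$. For excursion $n$ we denote by
\begin{itemize}
\item $\ell_n$ its length, which is geometric with mean $3$;
\item $\sigma_n$ the number of its maximal runs of the symbol $2$;
\item $\kappa_n$ the number of those runs that are followed by a $3$.
\end{itemize}
Almost surely,
\begin{equation}\label{eq:renewal}
\ell_n=O(\log n),\qquad\tau_n=3n+O(n^{2/3}).
\end{equation}
We write $Y_n:=y_{\tau_n}$ and $Z_n:=z_{\tau_n}$; these variables are $\GG_n$-measurable. For $0<\eta\le1$ let
$$
U_n(\eta):=\sum_{j=1}^{\kappa_n}\min\big\{(\eta-4^{-j})^+,\tfrac34\eta\big\}\le\ell_n\eta .
$$
When $|Y_n|\le1$ and $0<Z_n\le1$, which is almost surely the case for large $n$, we set
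$$
\eta_n:=\Big(\frac{Z_n}{2+Y_n}\Big)^\eps,\qquad
A_n:=\frac{\eta_n^{-2}\,U_n(\eta_n)}{(2+Y_n)^{1+3\eps}}-\frac{3\,(1-4^{-\sigma_n})}{4\,(2-Y_n)^{1+3\eps}} .
$$

\begin{lemma}\label{le:excursion}
Almost surely, as $n\to\infty$,
\begin{align}
Z_{n+1}-Z_n&=\lambda_{3n}(\ell_n+o(1))-mZ_n^{2m-1}\big(1-4^{-\sigma_n}+o(1)\big),\label{eq:dZ}\\
Y_{n+1}-Y_n&=\eps Z_n^{2m+3\eps}\big(A_n+o(1)\big)+R_n,\label{eq:dY}
\end{align}
where for large $n$ we have $R_nY_n\le0$, and $R_n=0$ if $|Y_n|\le\frac12$.
\end{lemma}

\begin{proof}
We omit the index $n$ from $Y,Z,\eta,\ell,\sigma$ and $U$. By Lemma~\ref{le:rate} and \eqref{eq:renewal},
\begin{equation}\label{eq:ellsmall}
\ell Z^q\to0\qquad\text{for every }q>0 .
\end{equation}
Lemma~\ref{le:apriori}(ii) and induction on $k$ show that, for $\tau_n\le k\le\tau_{n+1}$,
$$
|z_k/Z-1|+|y_k-Y|=O(\ell Z^{2m-2})=O(Z^{3\eps}).
$$
The last estimate uses \eqref{eq:eps} and \eqref{eq:ellsmall}. Uniformly over the excursion we therefore have
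\begin{equation}\label{eq:levels}
Z^{-m}g(y_k,z_k)=1+O(Z^{3\eps}),\qquad Z^{-m}h(y_k,z_k)=\eta+O(Z^{3\eps}).
\end{equation}

We compare $Z^{-m}u_k$ with a model sequence $\tilde u_k$ that starts at $\tilde u_{\tau_n}=1$. In the model, each run of the symbol $2$ divides $\tilde u$ by $4$ at its first step, each $3$ replaces $\tilde u$ by $\max\{\tilde u,\eta\}$, and the final $1$ resets it to $1$. The initial discrepancy is $O(Z^{3\eps})$ by Lemma~\ref{le:apriori}(i). Since
$$
|\max\{s,t\}-\max\{s',t'\}|\le\max\{|s-s'|,|t-t'|\},
$$
relations \eqref{eq:step2}, \eqref{eq:step13} and \eqref{eq:levels} give $Z^{-m}u_k=\tilde u_k+O(Z^{3\eps})$, uniformly over the excursion.

In the model, a symbol $3$ has an effect only when it directly follows a $2$. After the $j$th run it raises $\tilde u$ from $\max\{4^{-j},\eta/4\}$ to $\max\{4^{-j},\eta\}$, and this increment is the $j$th term of $U(\eta)$. Just before the final $1$, the value of $\tilde u$ is within $\eta$ of $4^{-\sigma}$. The multipliers are the increments of $u$, so, summing over the excursion,
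\begin{equation}\label{eq:multipliers}
\begin{aligned}
\sum_{k:\,i_k=3}\mu_k&=Z^m\big(U(\eta)+O(\ell Z^{3\eps})\big)=Z^m\big(U(\eta)+o(\eta^2)\big),\\
\mu_{\tau_{n+1}-1}&=Z^m\big(1-4^{-\sigma}+o(1)\big).
\end{aligned}
\end{equation}
Note also that $U(\eta)\le\ell\eta\to0$. At the points of the excursion,
\begin{align*}
\partial_zg&=mZ^{m-1}(1+o(1)),&\partial_yg&=\frac{3\eps Z^{m+3\eps}}{4(2-Y)^{1+3\eps}}(1+o(1)),\\
\partial_zh&=O(Z^{m-1}),&\partial_yh&=-\frac{\eps Z^{m+3\eps}\eta^{-2}}{(2+Y)^{1+3\eps}}\big(1+O(Z^{3\eps})\big).
\end{align*}
By \eqref{eq:renewal}, the stepsizes of the excursion add up to $\lambda_{3n}(\ell+o(1))$.

Inserting these estimates and \eqref{eq:multipliers} into \eqref{eq:step13} gives \eqref{eq:dZ} and \eqref{eq:dY}, where $R_n$ is the sum of the corrections made by $P_{[-1,1]}$. Such a correction occurs only when $y_{k+1}=\pm1$, and its sign is opposite to that of $y_{k+1}$. Since $y_{k+1}=Y+o(1)$, the claims about $R_n$ follow.
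\end{proof}

The periodicity comes from the following computation.

\begin{lemma}\label{le:means}
We have $\EE\,4^{-\sigma_n}=\frac35$, and $\EE\,U_n(\eta)=H(\eta)$ for $0<\eta\le1$. Consequently, $\EE[A_n\mid\GG_n]=D(Y_n,Z_n)$ on the event where $A_n$ is defined.
\end{lemma}

\begin{proof}
Outside a run of the symbol $2$, a new run starts before the excursion ends with probability $\frac12$. A run is followed by a $3$ with probability $\frac12$. Hence $\PP(\kappa_n\ge j)=4^{-j}$ and $\PP(\sigma_n\ge j)=2\cdot4^{-j}$ for $j\ge1$, and
$$
\EE\,4^{-\sigma_n}=\frac12+\frac32\sum_{j\ge1}16^{-j}=\frac35 .
$$
Write $\eta=s4^{-J}$ with $J\ge1$ and $1\le s\le4$. The $j$th term of $U_n(\eta)$ equals $0$ for $j<J$, $(s-1)4^{-J}$ for $j=J$, and $\frac34\eta$ for $j>J$. Thus
$$
\EE\,U_n(\eta)=(s-1)4^{-2J}+\frac34\,s4^{-J}\sum_{j>J}4^{-j}=4^{-2J}\Big(s-1+\frac s4\Big),
$$
which is \eqref{eq:H}. The last claim follows because excursion $n$ is independent of $\GG_n$ and $\frac34\cdot\frac25=\frac3{10}$.
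\end{proof}

\subsection{Averaging}

The next lemma is a version of a standard argument in stochastic approximation (cf.\ \cite[Section~4]{Benaim1999}). We include a proof because the noise in our application grows with $n$.

\begin{lemma}\label{le:tracking}
Let $\{\alpha_n\}$ be a deterministic decreasing sequence such that $n^\theta\alpha_n$ has a positive finite limit for some $\theta\in(0,1)$. Let $\xi_n$ be $\GG_{n+1}$-measurable, with $\EE[\xi_n\mid\GG_n]=0$ and $|\xi_n|\le K\alpha_n^{-1/4}\ell_n$ for a deterministic $K$. Suppose that real sequences $\{e_n\}$ and $\{D_n\}$ almost surely have the following properties:
\begin{enumerate}
\item[(a)] $e_{n+1}-e_n\to0$, and $e_{n+1}-e_n=\alpha_n(D_n+\xi_n)$ for large $n$;
\item[(b)] for every $\delta>0$ there is $c_\delta>0$ such that $D_n\sign e_n\le-c_\delta$ for all large $n$ with $|e_n|\ge\delta$.
\end{enumerate}
Then $e_n\to0$ almost surely.
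\end{lemma}

\begin{proof}
Fix $\beta>0$ and a large $n$, and let $t:=\alpha_n^{-1/4}$. For $j\ge n$ we have $|t\alpha_j\xi_j|\le K\alpha_n^{1/2}\ell_j\le\ell_j/4$. Since $e^s\le1+s+s^2e^{|s|}$ and $\EE[\ell_j^2e^{\ell_j/4}]<\infty$,
$$
\EE\big[e^{\pm t\alpha_j\xi_j}\mid\GG_j\big]\le1+Kt^2\alpha_j^{3/2}\le1+K\alpha_n^{1/4}\,t\alpha_j\le e^{\beta t\alpha_j}.
$$
Thus $\exp\big(t\sum_{j=n}^{l-1}\alpha_j(\pm\xi_j-\beta)\big)$ is a supermartingale in $l$. By the maximal inequality, the estimate
\begin{equation}\label{eq:noise}
\Big|\sum_{j=n}^{l-1}\alpha_j\xi_j\Big|\le\beta+\beta\sum_{j=n}^{l-1}\alpha_j\qquad\text{for all }l>n
\end{equation}
fails with probability at most $2\exp(-\beta\alpha_n^{-1/4})$. This is summable in $n$. Hence, almost surely, for every $\beta>0$ estimate \eqref{eq:noise} holds for all large $n$.

Given $\delta>0$, take $\beta=\min\{\delta,c_\delta/2\}$. If $n$ is large and $e_j\ge\delta$ for $n\le j<l$, then
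$$
e_l\le e_n+\delta-\frac{c_\delta}2\sum_{j=n}^{l-1}\alpha_j .
$$
As $\sum_j\alpha_j=\infty$, every stretch of indices with $e_j\ge\delta$ is finite. By (a), every sufficiently late maximal stretch starts at a value below $2\delta$. Therefore $\limsup_ne_n\le3\delta$. The same argument applies to $-e_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
Let $\zeta_n:=\bar z_{3n}$ and $\rho_n:=Z_n/\zeta_n$. Then $\lambda_{3n}=\frac{2m}{15}\zeta_n^{2m-1}$ and $\zeta_{n+1}/\zeta_n=1+O(1/n)$.

\emph{The coordinate $z$.} Take $\alpha_n:=m\zeta_n^{2m-2}$ and $e_n:=\rho_n-1$. Here $\theta=a(2m-2)/(2m-1)\in(0,1)$, so $1/n=o(\alpha_n)$. By \eqref{eq:dZ}, for large $n$ we have $e_{n+1}-e_n=\alpha_n(D_n+\xi_n)$ with
\begin{align*}
D_n&=\tfrac25\big(1-\rho_n^{2m-1}\big)+o\big(1+\rho_n^{2m-1}\big),\\
\xi_n&=\tfrac2{15}(\ell_n-3)+\rho_n^{2m-1}\big(4^{-\sigma_n}-\tfrac35\big).
\end{align*}
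We define $\xi_n$ by this formula on the $\GG_n$-measurable event $\{\rho_n>0,\ \rho_n^{2m-1}\le\alpha_n^{-1/4}\}$, and set $\xi_n=0$ elsewhere. By Lemma~\ref{le:rate}, $\rho_n=O(n^q)$ for every $q>0$, so almost surely this event occurs for all large $n$.

By Lemma~\ref{le:means}, $\xi_n$ satisfies the assumptions of Lemma~\ref{le:tracking}. Moreover, $e_{n+1}-e_n=O(\alpha_n^{3/4}\ell_n)\to0$, and (b) follows from the formula for $D_n$. Hence $\rho_n\to1$.

\emph{The coordinate $y$.} Now take $\alpha_n:=\eps\zeta_n^{2m+3\eps}$ and $e_n:=Y_n-\bar y(\zeta_n)$. By \eqref{eq:eps}, $\theta=a(2m+3\eps)/(2m-1)<1$. This is the step that uses the assumption $a<1-\gamma/2$. Lemma~\ref{le:profile} gives
$$
\bar y(\zeta_{n+1})-\bar y(\zeta_n)=O(1/n)=o(\alpha_n).
$$
On the $\GG_n$-measurable event $\{|Y_n|\le1,\ Z_n\le1,\ \frac12\le\rho_n\le2\}$ let
$$
\xi_n:=\rho_n^{2m+3\eps}\big(A_n-D(Y_n,Z_n)\big),
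$$
and let $\xi_n:=0$ elsewhere. Again the event almost surely occurs for all large $n$. We have $\EE[\xi_n\mid\GG_n]=0$ by Lemma~\ref{le:means}. Since $U_n(\eta)\le\ell_n\eta$ and $4\eps\le2m+3\eps$,
$$
|\xi_n|\le K\zeta_n^{-\eps}\ell_n\le K\alpha_n^{-1/4}\ell_n .
$$
The function $D$ is bounded and Lipschitz in $\log z$, and $\rho_n\to1$. Thus \eqref{eq:dY} becomes
$$
e_{n+1}-e_n=\alpha_n(D_n+\xi_n),\qquad D_n=D(Y_n,\zeta_n)+R_n/\alpha_n+o(1).
$$
Because $|\bar y|<\frac12$, the properties of $R_n$ imply $R_ne_n\le0$ for large $n$. So (b) follows from \eqref{eq:restoring}. Also $e_{n+1}-e_n\to0$, by Lemma~\ref{le:apriori}(ii) and \eqref{eq:ellsmall}. Lemma~\ref{le:tracking} yields $Y_n-\bar y(\zeta_n)\to0$.

Finally, for $\tau_n\le k<\tau_{n+1}$ we have $z_k/Z_n\to1$, $y_k-Y_n\to0$ and, by \eqref{eq:renewal}, $\bar z_k/\zeta_n\to1$. Both limits therefore extend to the whole sequence.
\end{proof}

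\begin{proof}[Proof of Theorem~\ref{th:random}(ii)]
By Lemma~\ref{le:rate}, $(z_k,u_k,w_k)\to0$ almost surely. Let
$$
\Theta(t):=\bar y\big(\bar z_0\,e^{-at/(2m-1)}\big).
$$
By Lemma~\ref{le:profile}, $\Theta$ is Lipschitz, periodic and nonconstant. By Proposition~\ref{prop:profile}, $y_k=\Theta(\log(k+1))+o(1)=\Theta(\log k)+o(1)$ almost surely.
\end{proof}

\section{Convergence of Sequential, Cyclic and Parallel Projections}\label{sec:periodic}

We now prove Theorem~\ref{th:periodic}. Comparison with a path of minimizers that has finite length is a familiar device for penalty methods \cite{AC1996}. Two obstacles arise here. Cycles of projections have no variational characterization in general \cite{BCC2012}, and convergence of the distance to a single path does not imply convergence of the sequence. We deal with the first by measuring the iterates from a cycle of the algorithm with frozen stepsize. In these coordinates all the steps have a common fixed point. We deal with the second by constructing further comparison paths inside small, generally nonconvex, neighbourhoods of the set of cluster points.

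Fix a bounded sequence $\{x_k\}$ as in the theorem. A \emph{period} is one iteration of the sequential or parallel algorithm, or a block of $M$ iterations of the cyclic algorithm. Let $X_s$ be the iterate at the start of period $s$, and let $t_s$ be the first stepsize of that period. All stepsizes of the period lie in $[t_{s+1},t_s]$.

At the end of each period we append the projection onto a closed ball $B$ containing $\{x_k\}$. This does not change the sequence. A period is then a fixed list of $Q$ elementary steps, each a projection, an average of projections or a subgradient step. It passes through points $X_s=X_{s,0},X_{s,1},\dots,X_{s,Q}=X_{s+1}$. With step $q$ and $0<t\le t_0$ we associate the function
$$
E_{q,t}(x):=\begin{cases}
\frac12d_A^2(x)&\text{for a projection onto }A,\\[2pt]
\frac12\sum_i\beta_id_{C_i}^2(x)&\text{for the average of projections},\\[2pt]
\min_{x'}\{tf_j(x')+\frac12\|x'-x\|^2\}&\text{for a subgradient step on }f_j.
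\end{cases}
$$
It is convex with $1$-Lipschitz gradient, and it is definable in $(t,x)$. In the first two cases the step is exactly the map $I-\nabla E_{q,t}$.

The composition of the maps $I-\nabla E_{q,t}$, $q=1,\dots,Q$, sends $B$ continuously into itself, so it has a fixed point. By definable selection there are bounded definable curves $b_0(t),\dots,b_Q(t)$ such that
$$
b_q(t)=b_{q-1}(t)-\nabla E_{q,t}(b_{q-1}(t)),\qquad b_Q(t)=b_0(t).
$$
Let $w_{s,q}:=X_{s,q}-b_q(t_s)$ and
$$
\Delta_{q,t}(w):=E_{q,t}(b_{q-1}(t)+w)-E_{q,t}(b_{q-1}(t))-\langle\nabla E_{q,t}(b_{q-1}(t)),w\rangle\ge0 .
$$
The points $w_{s,q}$ form a bounded set.

\begin{lemma}\label{le:shifted}
For every $R>0$ there is a summable sequence $\{\delta_s\}$ with the following property. For all $s$ and $q$ and all $\|p\|\le R$, writing $w=w_{s,q-1}$, $w'=w_{s,q}$ and $\Delta=\Delta_{q,t_s}$, we have
\begin{enumerate}
\item[(i)] $\|w'\|^2\le\|w\|^2-2\Delta(w)+\delta_s$;
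\item[(ii)] $\|w'-w\|^2\le2\Delta(w)+\delta_s$;
\item[(iii)] $\|w'-p\|^2\le\|w-p\|^2+2\Delta(p)+\delta_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a convex function with $1$-Lipschitz gradient, $\Delta$ satisfies
$$
\Delta(x')\ge\Delta(x)+\langle\nabla\Delta(x),x'-x\rangle+\tfrac12\|\nabla\Delta(x')-\nabla\Delta(x)\|^2
$$
for all $x,x'$. Both $\Delta$ and $\nabla\Delta$ vanish at the origin, and hence
\begin{equation}\label{eq:smooth}
\|\nabla\Delta(w)\|^2\le2\Delta(w),\qquad\langle\nabla\Delta(w),w\rangle\ge\Delta(w)+\tfrac12\|\nabla\Delta(w)\|^2 .
\end{equation}
For a projection or an average of projections, $w'=w-\nabla\Delta(w)$. Then \eqref{eq:smooth} gives (i) and (ii) without an error term. It also gives (iii), because by convexity
$$
\|w'-p\|^2\le\|w-p\|^2-2[\Delta(w)-\Delta(p)]+\|\nabla\Delta(w)\|^2 .
$$

Now consider a subgradient step with stepsize $\lambda\in[t_{s+1},t_s]$ and subgradient $v\in\partial f_j(X_{s,q-1})$. Then
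$$
w'=w-\nu+(t_s-\lambda)v,\qquad \nu:=t_sv-\nabla E_{q,t_s}(b_{q-1}(t_s)).
$$
Since $f_j$ is $L$-Lipschitz, we have $\|\nabla E_{q,t}\|\le Lt$ and $tf_j-\frac12L^2t^2\le E_{q,t}\le tf_j$. Hence $\|\nu\|\le2Lt_s$, and the subgradient inequality for $f_j$ yields $\Delta(p)\ge\Delta(w)+\langle\nu,p-w\rangle-\frac12L^2t_s^2$. Therefore
$$
\|w-\nu-p\|^2\le\|w-p\|^2-2[\Delta(w)-\Delta(p)]+5L^2t_s^2 .
$$
All three claims follow with $\delta_s=K(t_s^2+t_s-t_{s+1})$, which is summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:periodic}]
Write $w_s:=w_{s,0}$ and $\Gamma_t:=\sum_{q=1}^Q\Delta_{q,t}$. We have $w_{s+1}-w_{s,Q}=b_0(t_s)-b_0(t_{s+1})$, so by \eqref{eq:length}
\begin{equation}\label{eq:junction}
\sum_s\|w_{s+1}-w_{s,Q}\|<\infty .
\end{equation}
Summing Lemma~\ref{le:shifted}(i) and using \eqref{eq:junction}, we obtain $\sum_{s,q}\Delta_{q,t_s}(w_{s,q-1})<\infty$. Part (ii) then gives $\sum_{s,q}\|w_s-w_{s,q}\|^2<\infty$. By smoothness and the first inequality in \eqref{eq:smooth},
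$$
\Delta_{q,t_s}(w_s)\le2\Delta_{q,t_s}(w_{s,q-1})+\|w_s-w_{s,q-1}\|^2,
$$
and we conclude that
\begin{equation}\label{eq:Gamma}
\sum_s\Gamma_{t_s}(w_s)<\infty .
\end{equation}

Let $\Omega$ be the set of cluster points of $\{w_s\}$, and let $\delta>0$. Cover $\Omega$ by finitely many open balls of radius $\delta$ with centres in $\Omega$, and let $W$ be the union of their closures. The set $W$ is compact and semialgebraic, and it contains $w_s$ for all large $s$. Choose a definable selection $p(t)\in\arg\min_W\Gamma_t$. By \eqref{eq:length}, the sequence $p(t_s)$ has summable increments and converges to some $\bar p\in W$.

For large $s$ we have $\Gamma_{t_s}(p(t_s))\le\Gamma_{t_s}(w_s)$. Applying Lemma~\ref{le:shifted}(iii) along period $s$, we get
$$
\|w_{s,Q}-p(t_s)\|^2\le\|w_s-p(t_s)\|^2+2\Gamma_{t_s}(w_s)+Q\delta_s .
$$
In view of \eqref{eq:junction} and \eqref{eq:Gamma}, the increments of $\|w_s-p(t_s)\|^2$ are bounded above by a summable sequence. Hence $\|w_s-\bar p\|$ converges. Its limit is at most $\delta$, because $\bar p$ lies within $\delta$ of a cluster point. Thus the diameter of $\Omega$ is at most $2\delta$. Since $\delta$ was arbitrary, $\{w_s\}$ converges, and so $X_s=w_s+b_0(t_s)$ converges to some $\bar x$.

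It remains to identify the limit. We have $X_{s+1}=TX_s+O(t_s)$ with $T$ as in Proposition~\ref{prop:reg}(i). Hence $T\bar x=\bar x$, and that proposition gives $\bar x\in C$. It follows that $\|x_{k+1}-\bar x\|\le\|x_k-\bar x\|+L\lambda_k$, so the iterates inside the periods converge to $\bar x$ as well. If $f(\bar x)>f^*$, then \eqref{eq:NB} and \eqref{eq:proj} with $p\in S^*$ give $\|x_{k+1}-p\|^2\le\|x_k-p\|^2-c\lambda_k$ for large $k$. This contradicts $\sum_k\lambda_k=\infty$, and so $\bar x\in S^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
Let $C$ be compact. By Proposition~\ref{prop:reg}(i) and (ii), $T$ never increases $d_C$, and $d_C(Tx)\le(1-c)d_C(x)$ when $d_C(x)\ge1$. Since $X_{s+1}=TX_s+O(t_s)$, the deterministic sequences are bounded, and Theorem~\ref{th:periodic} applies.

For the random algorithm with $a=1$, combine Proposition~\ref{prop:reg}(iii), Lemma~\ref{le:rate} and Theorem~\ref{th:random}(i). For $a<1$, apply Theorem~\ref{th:random}(ii) with any $\gamma<2(1-a)$.
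\end{proof}

\section{Limitations}\label{sec:limits}

\subsection{General Convex Sets}

Definability cannot be omitted from Theorem~\ref{th:periodic}. Each iterate depends continuously on the sets, whereas the solution set does not, and Baire's theorem turns this mismatch into divergence.

\begin{proof}[Proof of Theorem~\ref{th:general}]
In $\RR^3$, with coordinates $(y,z,u)$ and standard basis $e_1,e_2,e_3$, let $f=-z$, $C_1=[-1,1]^2\times\{0\}$ and $S=[-1,1]\times\{0\}^2$. The compact convex sets $A$ with $S\subset A\subset\{u\ge0\}$ form a complete metric space $\mathcal A$ under the Hausdorff distance. We take $C_2=A$. All sequences generated by the algorithms are then bounded.

Fix one of the three algorithms and a starting point. For each $k$, the iterate $x_k(A)$ depends continuously on $A$. Hence, for $p\in S$ and an integer $l\ge1$, the set
$$
\mathcal U_{p,l}:=\{A\in\mathcal A:\ \|x_k(A)-p\|<1/l\text{ for some }k\ge l\}
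$$
is open. To see that it is dense, let $A\in\mathcal A$ and $0<\delta<1/l$, and put
$$
A_\delta:=\conv\big((A+\delta e_3)\cup S\cup\{p+\delta e_2\}\big).
$$
This set belongs to $\mathcal A$ and is within distance $\delta$ of $A$. Its intersection with $C_1$ is the triangle $\conv(S\cup\{p+\delta e_2\})$, on which $f$ has the unique minimizer $p+\delta e_2$. By Theorem~\ref{th:XR}, $x_k(A_\delta)\to p+\delta e_2$, so $A_\delta\in\mathcal U_{p,l}$.

The set $\mathcal V_l:=\{A\in\mathcal A:\ d_S<1/l\text{ on }A\cap C_1\}$ is open by compactness. It is dense because it contains $\conv((A+\delta e_3)\cup S)$ for all $A\in\mathcal A$ and $\delta>0$.

By Baire's theorem, some $A$ belongs to all the sets $\mathcal V_l$ and $\mathcal U_{p,l}$, simultaneously for all rational $p\in S$, all rational starting points and all three algorithms. For this $A$ we have $C=S^*=S$, and from a rational starting point every point of $S$ is a cluster point. Since $f$ is linear, the maps $x_0\mapsto x_k$ are nonexpansive, so the same holds from every starting point. By Theorem~\ref{th:XR} there are no other cluster points.
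\end{proof}

\subsection{Averaged Iterates and Remaining Questions}

\begin{remark}
The profile $\Theta$ in Theorem~\ref{th:random}(ii) is deterministic, so the iterates do not converge even in distribution. The usual averaging does not help either. For $b>0$, a Riemann sum approximation shows that the first coordinate of $\sum_{j=1}^kj^{b-1}x_j\big/\sum_{j=1}^kj^{b-1}$ almost surely equals $\Theta_b(\log k)+o(1)$, where
$$
\Theta_b(t):=b\int_0^\infty e^{-bs}\,\Theta(t-s)\,ds .
$$
This function is periodic, and it is nonconstant because $\Theta_b+\Theta_b'/b=\Theta$.
\end{remark}

\begin{remark}
Theorem~\ref{th:random} does not decide the boundary case $a=1-\gamma/2$, although Corollary~\ref{cor:separation} is unaffected by this. In Theorem~\ref{th:periodic}, monotonicity of the stepsizes enters through \eqref{eq:length} and Lemma~\ref{le:shifted}, and we make no claim for stepsizes that are not monotone.
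\end{remark}

\end{document}
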